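# The Exact Stability Limit of Delayed Greedy Coordinate Descent on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous greedy coordinate descent, each thread uses a stale gradient to select and update one coordinate of its block. Even on a quadratic, this is a discontinuous nonlinear iteration. We ask whether it is more or less stable than the linear iteration obtained by freezing the selection. We answer this for unconstrained convex quadratics and a constant delay $T$.

Let $\gamma$ be the steplength. Let $\rho$ be the largest eigenvalue of any Hessian submatrix that takes one coordinate from each block. Suppose all $n$ threads write in every round. Then, for every problem and all but finitely many $\gamma$, the method converges from every initial state if and only if $\gamma\rho<2\sin\frac{\pi}{4T+2}$. This is exactly the limit of the worst frozen selection. The exceptions are real, and the smallest possible one is $\gamma\rho=2\tan\frac{\pi}{4T+4}$.

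We also give an exact criterion, with finitely many exceptions, for any block schedule of period $2T+1$. For uniformly random blocks and vanishing steplength, we show that $\gamma\rho T/n=\pi/2$ separates linear convergence from unbounded error amplification.

## 1 Introduction

Asynchronous Greedy Coordinate Descent (Asy-GCD), introduced by You et al. [1], divides the variables into blocks. A thread reads the gradient, finds the most promising coordinate of a block, and updates it without waiting for the other threads. Both the choice of coordinate and the size of the update are therefore out of date.

The analysis in [1] uses the set $A_k$ that holds the coordinate each block would select at iteration $k$. Suppose the objective is quadratic and the delay is constant. If $A_k$ never changed, the method would be delayed gradient descent on those coordinates, whose stability limit is classical [3]. But $A_k$ changes discontinuously with the iterate.

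This switching could have either effect. The greedy rule might abandon an unstable set of coordinates before the error grows. It might also combine stable iterations into an unstable one, as cyclic selection does (Proposition 1). We ask which of these happens.

For unconstrained convex quadratics with constant delay, our contributions are as follows.

- **An exact criterion.** For block schedules of period $2T+1$, we find a quantity that never increases, at any steplength. It gives a necessary and sufficient condition for convergence on each individual problem, outside a finite set of steplengths (Theorem 1).
- **Greedy switching does not move the limit.** When all threads write in every round, this condition is the stability condition of the worst frozen $A_k$. Cycles can occur at isolated smaller steplengths, and we find the smallest at which this is possible (Theorem 2).
- **Random blocks.** For the random schedule of [1], the same constant governs every problem as the steplength tends to zero (Theorem 3).

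Section 2 reviews earlier work. Section 3 describes the iteration and states the exact results, and Section 4 treats random blocks. All proofs are in the appendix.

## 2 Related Work

**Greedy coordinate descent.** Nutini et al. [4] analyze the serial greedy rule, and Lu and Mazumder [5] analyze greedy selection within random blocks. Scherrer et al. [2] introduced the quantity $\rho$ under the name block spectral radius. They proved that simultaneous unit steps in all blocks converge if $\rho<2$, for normalized features. These analyses have no delay.

**Asynchronous coordinate descent.** Following the technique of Liu and Wright [6], You et al. [1] state a linear rate for Asy-GCD when $T(T+1)\le\sqrt n L_{\max}/(4\mathrm eL_{\rm res})$. Here $L_{\max}$ and $L_{\rm res}$ are the coordinate and restricted Lipschitz constants. Their setting includes box constraints, nonquadratic objectives and inconsistent reads, which we do not treat.

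For uniform coordinate sampling, Cheung, Cole and Tao [7] determine the worst-case order of the parallelism that permits linear speedup. Coleman gives sufficient conditions for asynchronous residual-weighted Jacobi iteration [8], and measures a stability boundary for residual-weighted Kaczmarz iteration [9]. We know of no published necessary and sufficient condition for a delayed greedy method.

**Delay equations and energy functions.** Levin and May [3] proved that $c_{k+1}=c_k-ac_{k-T}$ is asymptotically stable exactly when $0<a<2\sin\frac{\pi}{4T+2}$. Hayes [10] treated the continuous analogue.

Our monotone quantity compares updates half a critical period apart. It is related in spirit to the antiperiodic solutions of Kaplan and Yorke [11] and to the convex energy functions of Poljak and Turzík [12]. Deciding convergence by the sign of a decreasing quadratic form goes back to the Ostrowski–Reich theorem [13]. Lemma 5 uses a Zames–Falb multiplier [14, 15] and a virtual iterate [16]. The rotating examples resemble the roots-of-unity cycles of [17].

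## 3 Greedy Coordinate Descent with Delayed Gradients

Up to an additive constant, a nonconstant convex quadratic that attains its minimum has the form

$$f(x)=\tfrac12(x-x^*)^\top Q(x-x^*),\qquad x\in\mathbb R^N,\quad Q\succeq0,\quad Q\ne0. \tag{1}$$

The coordinates are partitioned into blocks $S_1,\dots,S_n$ of size $m$. A schedule specifies the set $\mathcal B_k$ of blocks that read the gradient at iteration $k$.

> **Algorithm 1** (Asy-GCD with constant delay $T\ge0$). For $k=0,1,\dots$:
>
> 1. Read $g_k=\nabla f(x_k)$.
> 2. For each $b\in\mathcal B_k$, select $i_{k,b}\in\arg\max_{i\in S_b}|(g_k)_i|$, breaking ties arbitrarily. Let $A_k$ be the set of selected coordinates.
> 3. Let $d_k=(g_k)_{A_k}$, the vector equal to $g_k$ on $A_k$ and zero elsewhere.
> 4. Write the update computed $T$ iterations earlier:
> $$x_{k+1}=x_k-\gamma d_{k-T}. \tag{2}$$

**Notation and assumptions.** We write $\langle u,v\rangle_Q=u^\top Qv$, $\|u\|_Q^2=\langle u,u\rangle_Q$ and $L_{\max}=\max_iQ_{ii}$. A *transversal* is a set with one coordinate from each block. Put

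$$\rho=\max_{A\text{ transversal}}\lambda_{\max}(Q_{AA}),\qquad h=2T+1.$$

Let $\mathcal D_k$ be the set of vectors with at most one nonzero entry in each block of $\mathcal B_k$ and none elsewhere. The *initial state* consists of $x_0$ and the pending updates $d_j\in\mathcal D_j$ for $-T\le j<0$. In a *cold start*, the pending updates are zero.

A trajectory *converges linearly* if $f(x_k)=O(\theta^k)$ for some $\theta<1$. The updates then decay geometrically, so $x_k$ tends to a minimizer. A trajectory *diverges exponentially* if $\limsup f(x_k)^{1/k}>1$.

**Assumption 1 (Periodic schedule).** *$\mathcal B_{k+h}=\mathcal B_k$ for all $k\in\mathbb Z$, and every block occurs in some $\mathcal B_k$.*

This allows threads to write one at a time and at different rates. It includes the *lock-step* schedule $\mathcal B_k=\{1,\dots,n\}$, in which each thread owns a block and writes once per round.

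**Definition 1.**

1. *Let $\sigma_t=1$ for $|t|\le T$ and $\sigma_t=-1$ for $T<|t|\le2T$. Set*
$$\Lambda=\max\Big\{\sum_{j,l=0}^{2T}\sigma_{j-l}\langle u_j,u_l\rangle_Q:\ u_j\in\mathcal D_j,\ \sum_{j=0}^{2T}\|u_j\|^2=1\Big\}.$$
2. *A steplength $\gamma>0$ is exceptional if $2/\gamma$ is an eigenvalue of a square matrix of order at most $nh$ whose entries all belong to $\{\pm Q_{il}\}$.*

For given $Q$, $n$ and $T$, only finitely many steplengths are exceptional. One of them is $2/\Lambda$, because $\Lambda$ is the top eigenvalue of such a matrix.

**Theorem 1 (Exact criterion).** *Apply Algorithm 1 to (1) under Assumption 1.*

1. *If $\gamma\Lambda<2$, then $f(x_k)$ is bounded on every trajectory.*
2. *If $\gamma\Lambda>2$, then $f(x_k)\not\to0$ on a nonempty, relatively open set of initial states.*
3. *If $\gamma$ is not exceptional, each trajectory either converges linearly or diverges exponentially. All trajectories converge if and only if $\gamma\Lambda<2$.*

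For the lock-step schedule, the criterion has a closed form.

**Theorem 2 (Lock-step threads).** *Apply Algorithm 1 to (1) with the lock-step schedule.*

1. *The condition $\gamma\Lambda<2$ is equivalent to*
$$\gamma\rho<2\sin\frac{\pi}{4T+2}. \tag{3}$$
2. *If (3) fails, there is a cold start from which $f(x_k)\not\to0$. If it fails strictly, that trajectory diverges exponentially, and $f(x_k)\not\to0$ from all nearby cold starts.*
3. *If $\gamma\rho<2\tan\frac{\pi}{4T+4}$, every trajectory converges linearly, whether or not $\gamma$ is exceptional.*
4. *For every $n$ and $T$, there is a problem with $\gamma\rho=2\tan\frac{\pi}{4T+4}$ on which $f(x_k)$ is a positive constant, for a suitable initial state and tie-breaking.*

If $A_k$ is frozen at a transversal $A$, the iteration splits along the eigenvectors of $Q_{AA}$. By [3], condition (3) therefore says that every frozen selection is stable. So the greedy rule cannot escape the worst transversal, and it creates no unbounded growth below that transversal's limit. The second property depends on the selection being greedy.

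**Proposition 1.** *Replace step 2 by cyclic selection within a single block. For every $T$ and $\varepsilon>0$, some problem (1) with $\gamma\rho<\frac{2}{2T+1}+\varepsilon$ has a trajectory that diverges exponentially.*

| Value of $\gamma\rho$ | $T=0$ | $T=1$ | $T=2$ | Large $T$ |
|---|---|---|---|---|
| Cyclic selection can diverge near | 2 | 0.667 | 0.400 | $1/T$ |
| Greedy selection can first cycle at | 2 | 0.828 | 0.536 | $\pi/(2T)$ |
| Greedy stability limit on every problem | 2 | 1 | 0.618 | $\pi/(2T)$ |

## 4 Application to Random Block Selection

In the model of [1], each iteration writes to one block, drawn uniformly and independently. We keep the constant delay, use a cold start, and break ties by a fixed function of the gradient.

**Theorem 3 (Random blocks).** *For problem (1), let $s=\gamma\rho T/n$ and $\beta=\gamma L_{\max}$.*

1. *If $\varepsilon:=1-2s/\pi-4\beta^{1/3}>0$, then $\mathbb Ef(x_k)$ converges linearly to zero, and $\mathbb Ef(x_k)\le4f(x_0)/\varepsilon$ for all $k$.*
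2. *Along any sequence of problems, partitions and parameters with $\beta\to0$ and $s\to s_0\in(\pi/2,\infty)$,*
$$\sup_{k\ge0,\ f(x_0)>0}\ \frac{\mathbb Ef(x_k)}{f(x_0)}\to\infty.$$

Thus, for each fixed problem, the critical steplength is asymptotic to $\pi n/(2\rho T)$ as $T\to\infty$. The theorem concerns small steplengths and says nothing at the value $\gamma=1/(3L_{\max})$ used in [1]. Part 2 proves unbounded amplification in the limit. It does not prove divergence at a fixed steplength.

## 5 Conclusions

On unconstrained quadratics with constant delay, lock-step Asy-GCD is exactly as stable as its worst frozen selection, apart from finitely many steplengths. With random blocks, the same limit appears as the steplength vanishes. We leave open the exact limits for box constraints, nonquadratic objectives, variable delays, and random blocks at large steplengths.

## A Appendix

Below, $C$ denotes a positive constant that may depend on the problem and the parameters, but not on $k$. The greedy rule gives, for $k\ge0$,

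$$\langle g_k,d_k\rangle=\|d_k\|^2,\qquad|\langle g_k,u\rangle|\le\|d_k\|\,\|u\|\quad\text{for all }u\in\mathcal D_k. \tag{4}$$

If $\mu$ is the smallest positive eigenvalue of $Q$, then

$$2\mu f(x)\le\|\nabla f(x)\|^2\le2\lambda_{\max}(Q)f(x). \tag{5}$$

**Definition 2.** *Under Assumption 1, choose dummy vectors $d_j\in\mathcal D_j$ for $-h\le j<-T$, equal to zero unless stated otherwise. Define $x_{-T-1},\dots,x_{-1}$ by running (2) backwards. For $k\ge-1$, let*

$$I_k=\{k-2T,\dots,k\},\qquad z_k=\frac{x_{k-T}+x_{k+T+1}}2,\qquad Y_k=\sum_{j\in I_k}\|d_j\|^2,$$

$$P_k=\sum_{j,l\in I_k}\sigma_{j-l}\langle d_j,d_l\rangle_Q,\qquad V_k=f(z_k)+\frac\gamma4Y_k-\frac{\gamma^2}8P_k.$$

*For $k\ge0$, let $D_k=\|d_k\|^2+2\langle g_k,d_{k-h}\rangle+\|d_{k-h}\|^2$.*

**Lemma 1.** *Under Assumption 1, for every $\gamma>0$ and $k\ge0$,*

$$V_{k-1}-V_k=\frac\gamma4D_k\ge\frac\gamma4\big(\|d_k\|-\|d_{k-h}\|\big)^2, \tag{6}$$

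$$V_k\ge f(z_k)+\frac\gamma4\Big(1-\frac{\gamma\Lambda}2\Big)Y_k. \tag{7}$$

*Proof.* Write

$$d=d_k,\qquad e=d_{k-h},\qquad u=\sum_{j=k-T}^{k-1}d_j-\sum_{j=k-2T}^{k-T-1}d_j.$$

By (2),

$$z_k-z_{k-1}=-\frac\gamma2(d+e),\qquad\frac{z_k+z_{k-1}}2=x_k-\frac\gamma2u-\frac\gamma4(d-e).$$

The increment of a quadratic is its gradient at the midpoint applied to the displacement. Hence

$$f(z_k)-f(z_{k-1})=-\frac\gamma2\langle g_k,d+e\rangle+\frac{\gamma^2}8\Big(2\langle u,d+e\rangle_Q+\|d\|_Q^2-\|e\|_Q^2\Big).$$

The terms of $P_k$ that involve index $k$ sum to $\|d\|_Q^2+2\langle u,d\rangle_Q$. The terms of $P_{k-1}$ that involve index $k-h$ sum to $\|e\|_Q^2-2\langle u,e\rangle_Q$. All other terms agree, so the last bracket equals $P_k-P_{k-1}$. Thus

$$V_k-V_{k-1}=-\frac\gamma2\langle g_k,d+e\rangle+\frac\gamma4\big(\|d\|^2-\|e\|^2\big)\overset{(4)}=-\frac\gamma4D_k.$$

Since $e\in\mathcal D_{k-h}=\mathcal D_k$, the inequality in (6) also follows from (4).

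We have $\sigma_{h-t}=-\sigma_t$ for $1\le t\le2T$. So the form in Definition 1 is unchanged when its first vector is negated and moved to the end. By periodicity, its maximum is $\Lambda$ on every window of $h$ consecutive indices. Therefore $P_k\le\Lambda Y_k$, which gives (7). □

**Lemma 2.** *Under Assumption 1, if $\gamma$ is not exceptional, then $Y_k\le C(V_{k-T}-V_{k+h})$ for $k\ge3T$.*

*Proof.* For $l\ge0$ and $b\in\mathcal B_l$, write the selected gradient entry as $(g_l)_{i_{l,b}}=\chi_{l,b}\alpha_{l,b}$, where $\chi_{l,b}=\pm1$ and $\alpha_{l,b}\ge0$. Put $r_{l,b}=-\chi_{l,b}(g_{l+h})_{i_{l,b}}$. The greedy rule gives $|r_{l,b}|\le\alpha_{l+h,b}$, and

$$D_{l+h}=\sum_{b\in\mathcal B_l}\big(\alpha_{l+h,b}^2-2r_{l,b}\alpha_{l,b}+\alpha_{l,b}^2\big).$$

It follows that

$$\|\alpha_{l+h}-\alpha_l\|^2\le D_{l+h},\qquad\|r_l-\alpha_l\|^2\le D_{l+h}. \tag{8}$$

By (2), $g_{l+h}=g_l-\gamma Q\sum_{|j-l|\le T}d_j$. For $l\in I_k$, this gives

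$$r_{l,b}-\alpha_{l,b}=-2\alpha_{l,b}+\gamma\sum_{|j-l|\le T}\ \sum_{b'\in\mathcal B_j}\chi_{l,b}\,\chi_{j,b'}\,Q_{i_{l,b},i_{j,b'}}\,\alpha_{j,b'}.$$

Here $j$ runs through each residue modulo $h$ once. Whenever $j\notin I_k$, replace $\alpha_j$ by $\alpha_{j\pm h}$ with $j\pm h\in I_k$, keeping its coefficients. By (8), the left sides and the replacement errors have squared norm at most $C\sum_{j=k-T+1}^{k+h}D_j$. Stacking the equations and writing $\alpha=(\alpha_l)_{l\in I_k}$, we get

$$\|(\gamma B-2I)\alpha\|^2\le C\sum_{j=k-T+1}^{k+h}D_j,$$

where $B$ has order at most $nh$ and entries in $\{\pm Q_{il}\}$.

There are finitely many such matrices. Since $\gamma$ is not exceptional, $\gamma B-2I$ is invertible for each of them. Now use $\|\alpha\|^2=Y_k$ and (6). □

In the remaining lemmas, all $n$ blocks select a coordinate. Fix a vector $v$ supported on a transversal with $\|v\|_Q^2=\rho\|v\|^2=1$.

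**Lemma 3.** *Let $d$ be a greedy update of all blocks at $x$, and let $y=x-x^*$. Then $\|d\|^2\le\rho\|y\|_Q^2$, and for every real $c$,*

$$\|d-\rho cv\|_Q\le2\rho\|y-cv\|_Q.$$

*Proof.* We have $\langle d,y\rangle_Q=\|d\|^2$ and $\|d\|_Q^2\le\rho\|d\|^2$. Therefore

$$0\le\|d-\rho y\|_Q^2\le\rho^2\|y\|_Q^2-\rho\|d\|^2,$$

which proves the first claim. By (4), $\|d\|^2\ge\rho\langle y,v\rangle_Q^2$. Hence

$$\|d-\rho y\|_Q^2\le\rho^2\big(\|y\|_Q^2-\langle y,v\rangle_Q^2\big)\le\rho^2\|y-cv\|_Q^2.$$

The triangle inequality gives the second claim. □

**Lemma 4.** *For an integer $p\ge1$, let $\kappa_p=\frac12\cot\frac\pi{4p}$. There is $q_p\in[0,\kappa_p]$ such that, for all real $\omega$,*

$$\Sigma(\omega):=\frac12+\sum_{t=1}^{p-1}\cos t\omega\le\kappa_p+q_p\cos p\omega.$$

*Proof.* For $p=1$, take $q_1=0$. Now let $p\ge2$. By symmetry, assume $\omega\in[0,\pi]$. Summing the series gives

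$$\Sigma(\omega)=\tfrac12\cot(\omega/2)\sin p\omega-\tfrac12\cos p\omega.$$

At $\omega_0=\pi/(2p)$ we have $\Sigma(\omega_0)=\kappa_p$. Set

$$q_p=-\frac{\Sigma'(\omega_0)}p=\sum_{t=1}^{p-1}\frac tp\sin t\omega_0\ge0.$$

The closed form shows that $q_p+\frac12=\kappa_p/(p\sin\omega_0)\le\kappa_p/\sqrt2$.

For $0<r\le1$, the function $u\mapsto\cos(r\arccos u)$ is concave on $[-1,1]$. Indeed, its derivative at $u=\cos\theta$ is $r\sin(r\theta)/\sin\theta$. This is nondecreasing in $\theta$, because $\theta\cot\theta$ decreases on $(0,\pi)$. For $\omega\le\pi/p$, the tangent line at $u=0$ with $r=t/p$ gives

$$\cos t\omega\le\cos t\omega_0+\frac tp\sin(t\omega_0)\cos p\omega.$$

Summing over $t$ proves the claim in this range.

For $\omega\ge\pi/p$, we have $0\le\frac12\cot(\omega/2)\le\kappa_p/2$. The closed form and Cauchy–Schwarz then give

$$\Sigma(\omega)-q_p\cos p\omega\le\sqrt{\kappa_p^2/4+\kappa_p^2/2}<\kappa_p.\qquad\square$$

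**Lemma 5.** *Consider $x_{k+1}=x_k-\eta d_{k-T}+\xi_k$. For $k\ge0$, let $d_k$ be a greedy update of all blocks at $x_k$, determined by the history so far. Suppose that, conditionally on this history,*

$$\mathbb E_k\xi_k=0,\qquad\mathbb E_k\|\xi_k\|_Q^2\le\eta\beta\|d_{k-T}\|^2.$$

*Fix an integer $\ell\ge1$, and put $a=\eta\rho$ and $\kappa=\kappa_{T+\ell}$. If*

$$\epsilon:=1-a(\kappa+\ell-1)-\frac\beta2-\kappa\sqrt{\frac{a\beta}\ell}>0,$$

*then $\mathbb Ef(x_k)$ converges linearly to zero. From a cold start, $\mathbb Ef(x_k)\le4f(x_0)/\epsilon$ for all $k$.*

*Proof.* First take a cold start, with $x_j=x_0$ and $d_j=\xi_j=0$ for $j<0$. Fix $K$, and let

$$G=\sum_{k=0}^K\mathbb E\|d_k\|^2,\qquad R(t)=\sum_{k=t}^K\mathbb E\langle d_k,d_{k-t}\rangle_Q,\qquad W=\frac{R(0)}2+\sum_{t=1}^TR(t).$$

The virtual iterate $w_k=x_k-\eta\sum_{t=1}^Td_{k-t}$ satisfies $w_{k+1}=w_k-\eta d_k+\xi_k$. Expanding $f$, using (4) and summing, we obtain

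$$\mathbb Ef(w_{K+1})\le f(x_0)-\eta G+\eta^2W+\tfrac12\eta\beta G. \tag{9}$$

Next we bound $W$. We have

$$R(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(t\omega)\,\mathbb E\Big\|\sum_{k=0}^KQ^{1/2}d_ke^{\mathrm ik\omega}\Big\|^2d\omega.$$

Hence $|R(t)|\le R(0)\le\rho G$. Lemma 4 with $p=T+j$ gives

$$W-(\kappa+\ell-1)R(0)\le q_{T+j}R(T+j),\qquad1\le j\le\ell.$$

If the left side is positive, then every $R(T+j)$ is positive, and we may replace $q_{T+j}$ by $\kappa$ and average. So in either case

$$W\le(\kappa+\ell-1)\rho G+\kappa\max(\bar R,0),\qquad\bar R:=\frac1\ell\sum_{j=1}^\ell R(T+j). \tag{10}$$

We now use the greedy rule to bound $\bar R$. By (4),

$$\langle g_k-g_{k-\ell},d_k\rangle\ge\tfrac12\big(\|d_k\|^2-\|d_{\max(k-\ell,0)}\|^2\big).$$

The sum over $0\le k\le K$ is at least $-\frac\ell2\|d_0\|^2$, which is at least $-\ell\rho f(x_0)$ by Lemma 3. Substitute

$$g_k-g_{k-\ell}=Q\sum_{j=1}^\ell(\xi_{k-j}-\eta d_{k-j-T}).$$

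The $\xi_j$ are orthogonal in expectation, so Cauchy–Schwarz gives

$$\eta\ell\bar R\le\ell\rho f(x_0)+\sqrt{\ell\eta\beta G}\sqrt{\rho G}. \tag{11}$$

Combining (9)–(11) with $a\kappa<1$, we get

$$\mathbb Ef(w_{K+1})+\epsilon\eta G\le2f(x_0).$$

Also $\mathbb Ef(x_{K+1})\le2\mathbb Ef(w_{K+1})+aT\eta G$. Since $\kappa_p\ge p/2$, we have $aT<2$, and the bound $4f(x_0)/\epsilon$ follows.

For the linear rate, allow any initial state. Repeat the computation over $K_0\le k\le K$, where $K_0\ge T+\ell$, defining $G$ and $R$ from $d_{K_0},\dots,d_K$. Put

$$E_{K_0}=\sum_{|j-K_0|\le T+\ell}\mathbb E\|d_j\|^2.$$

By (5), the initial term $\mathbb Ef(w_{K_0})$ is at most $CE_{K_0}$. The other new terms in (9) and (11) involve an index below $K_0$ and a lag of at most $T+\ell$. Their total is also at most $CE_{K_0}$. Hence $\epsilon\eta G\le CE_{K_0}$, uniformly in $K$.

The tails $G_k=\sum_{j\ge k}\mathbb E\|d_j\|^2$ are therefore finite and satisfy

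$$G_{K_0+T+\ell+1}\le G_{K_0}\le C\big(G_{K_0-T-\ell}-G_{K_0+T+\ell+1}\big).$$

So they decay geometrically. Finally, $f(x_k)\le m\|d_k\|^2/(2\mu)$ by (5). □

### Proof to Theorem 1

*Proof.* **Part 1.** If $\gamma\Lambda<2$, then (6) and (7) bound both $f(z_k)$ and $Y_k$. Since $z_k-x_k=\frac\gamma2\sum_{j\in I_k}\pm d_j$, the values $f(x_k)$ are bounded.

**Part 2.** Choose $d_{-h},\dots,d_{-1}$ with $Y_{-1}=1$ and $P_{-1}=\Lambda$. Then choose $x_0$ so that $z_{-1}=x^*$. This gives

$$V_{-1}=\frac\gamma4\Big(1-\frac{\gamma\Lambda}2\Big)<0.$$

With the dummy vectors fixed, $V_{-1}$ is continuous in the initial state, so it stays negative nearby. By (6), $V_k\le V_{-1}<0$ for all $k$. But $f(x_k)\to0$ would imply $d_k\to0$ and hence $V_k\to0$.

**Part 3.** Let $Z_k=Y_k+Y_{k-h}$, where $k\ge3h$. Each block is active at some $j\in I_k$, and its gradient entries at that time have magnitude at most $\|d_j\|$. Also $\|g_k-g_j\|^2\le CZ_k$ by (2). Hence $f(x_k)\le CZ_k$ by (5), and then $|V_k|\le CZ_k$. Applying Lemma 2 at $k$ and at $k-h$ gives

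$$|V_k|+f(x_k)\le CZ_k\le C'(V_{k-2h}-V_{k+h}). \tag{12}$$

Suppose $V_k\ge0$ for all $k$. Since $V_{k+h}\le V_k$, (12) gives $V_{k+h}\le\frac{C'}{1+C'}V_{k-2h}$. So $V_k$ decays geometrically, and by (12) so does $f(x_k)$.

Otherwise $V_k$ is eventually negative. Then $|V_{k-2h}|\le|V_k|$ for large $k$, and (12) gives $|V_{k+h}|\ge(1+1/C')|V_{k-2h}|$. So $Z_k$ grows geometrically, and by (5) the trajectory diverges exponentially.

If $\gamma\Lambda<2$, then (7) forces the first case. If $\gamma\Lambda>2$, Part 2 applies. Equality cannot occur for a nonexceptional $\gamma$. □

### Proof to Theorem 2

*Proof.* **Part 1.** The symmetric matrix $(\sigma_{j-l})_{j,l=0}^{2T}$ is skew-circulant. Its eigenvectors are $(e^{\mathrm ij\omega})_j$, where $\omega$ is an odd multiple of $\pi/h$. The corresponding eigenvalues are

$$\sum_{|t|\le T}e^{\mathrm it\omega}=\frac{\sin(h\omega/2)}{\sin(\omega/2)}.$$

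The largest is $1/\sin\frac\pi{2h}$. Since $\|u_j\|_Q^2\le\rho\|u_j\|^2$, we get $\Lambda\le\rho/\sin\frac\pi{2h}$. Taking $u_j$ proportional to $\cos(j\pi/h)\,v$ gives equality.

**Part 2.** Let $a=\gamma\rho$, and define

$$c_{k+1}=c_k-ac_{k-T},\qquad c_0=1,\qquad c_j=0\quad(j<0). \tag{13}$$

For a cold start, put $e_k=x_k-x^*-c_kv$. Lemma 3 and induction give

$$\|e_k\|_Q\le(1+2a)^k\|e_0\|_Q \tag{14}$$

for any tie-breaking. In particular, $f(x_k)=c_k^2/2$ when $x_0=x^*+v$.

The generating function of $(c_k)$ is $1/(1-z+az^{T+1})$. Its poles are the reciprocals of the roots of $\zeta^T(1-\zeta)=a$. For $T=0$, the root is $1-a$. For $T\ge1$ and $\omega\in[\frac\pi h,\frac\pi{T+1})$, set

$$r=\frac{\sin T\omega}{\sin(T+1)\omega},\qquad\zeta=re^{\mathrm i\omega},\qquad\text{so that}\qquad\zeta^T(1-\zeta)=\frac{r^T\sin\omega}{\sin(T+1)\omega}.$$

The last expression runs continuously from $2\sin\frac\pi{2h}$ to infinity. We have $r=1$ at the left endpoint and $r>1$ elsewhere. So if (3) fails, there is a pole in the closed unit disc, and $c_k\not\to0$. If (3) fails strictly, there is a pole in the open disc, and $\limsup|c_k|^{1/k}>1$.

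In the strict case, $V_k<0$ for some $k$ on this trajectory. Otherwise (6) would bound $D_k$, and $\|d_k\|=\sqrt\rho\,|c_k|$ would grow at most linearly. Since $\|d_j\|^2=\langle d_j,x_j-x^*\rangle_Q$, Lemma 3 and (14) show that this $V_k$ stays negative for all $x_0$ near $x^*+v$. As in Theorem 1, none of these trajectories has $f(x_k)\to0$.

**Part 3.** Apply Lemma 5 with $\eta=\gamma$, $\beta=0$ and $\ell=1$.

**Part 4.** It suffices to treat $n=1$, since a direct sum with one copy per block has the same $\rho$. Let $m\ge2$ and $\omega=\pi/m$, and define

$$y(x)=\sum_{l=0}^{m-1}x^{(l)}e^{\mathrm il\omega}\in\mathbb C,\qquad f(x)=\tfrac12|y(x)|^2.$$

Then $\rho=1$ and $\nabla_lf=\operatorname{Re}(ye^{-\mathrm il\omega})$. If iteration $k$ selects coordinate $k\bmod m$, then $y_k=y(x_k)$ obeys

$$y_{k+T}-y_{k+T+1}=\gamma\operatorname{Re}(y_ke^{-\mathrm ik\omega})\,e^{\mathrm ik\omega}.$$

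Let $\zeta=re^{\mathrm i\omega}$ and $\psi=\arg(\zeta^T(1-\zeta))$, and suppose $\cos\psi>0$. Substitution shows that the recursion is solved by

$$y_k=e^{-\mathrm i\psi}\zeta^k,\qquad\gamma=\frac{|\zeta^T(1-\zeta)|}{\cos\psi}. \tag{15}$$

Take $x_0$ with $y(x_0)=y_0$, and define the pending updates by the same formulas for $-T\le k<0$. When $r=1$,

$$\psi=\frac{h\omega-\pi}2,\qquad\gamma=\frac{2\sin(\omega/2)}{\sin(h\omega/2)}. \tag{16}$$

Now take $r=1$ and $m=2T+2$. Then $\psi=-\omega/2$ and $\gamma=2\tan\frac\pi{4T+4}$. Moreover,

$$|\nabla_lf(x_k)|=\big|\cos\big((k-l+\tfrac12)\omega\big)\big|,$$

which is maximal at $l=k\bmod m$. So the selection is greedy, and $f(x_k)=1/2$ for all $k$. □

### Proof to Proposition 1

*Proof.* The trajectories (15) use cyclic selection. As $m\to\infty$, the steplength in (16) tends to $2/h$. Fix a large $m$, and then take $r>1$ close to 1. By continuity, $\gamma<2/h+\varepsilon$, while $f(x_k)=r^{2k}/2$. □

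### Proof to Theorem 3

*Proof.* Here $d_k$ denotes the update that all $n$ blocks would propose at $x_k$. Let $b_k$ be the block written at iteration $k$. It is independent of $x_0,\dots,x_k$. The iteration has the form in Lemma 5, with

$$\eta=\frac\gamma n,\qquad\xi_k=\eta d_{k-T}-\gamma(d_{k-T})_{S_{b_k}}.$$

Indeed, $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|_Q^2\le\gamma^2L_{\max}\|d_{k-T}\|^2/n=\eta\beta\|d_{k-T}\|^2$. Put $a=\eta\rho$, so that $s=aT$. The trace bound $\rho\le nL_{\max}$ gives $a\le\beta$.

**Part 1.** The hypothesis implies $\beta<1$. Take $\ell=\lceil\beta^{1/3}/a\rceil$. Then

$$a(\ell-1)\le\beta^{1/3}\le a\ell\le2\beta^{1/3}.$$

Since $\kappa_p\le2p/\pi$, we have

$$a\kappa\le\frac2\pi(s+2\beta^{1/3})\le1,\qquad\kappa\sqrt{\frac{a\beta}\ell}=a\kappa\sqrt{\frac\beta{a\ell}}\le\beta^{1/3}.$$

Thus $\epsilon\ge1-\frac{2s}\pi-\big(\frac4\pi+\frac52\big)\beta^{1/3}\ge\varepsilon$, and Lemma 5 applies.

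**Part 2.** Start at $x_0=x^*+v$, and define $c_k$ by (13) with the present $a$. Fix $t>0$ and put $K=\lfloor t/a\rfloor$. Since $a\to0$ and $aT\to s_0$, expanding the generating function gives

$$c_K=\sum_{0\le j\le K/(T+1)}(-a)^j\binom{K-jT}{j}\ \longrightarrow\ c(t):=\sum_{0\le j\le t/s_0}\frac{(-1)^j(t-js_0)^j}{j!}.$$

The Laplace transform of $c$ is $1/(z+e^{-s_0z})$. For $s_0>\pi/2$, the denominator has a zero with positive real part [10]. Hence $c$ is unbounded.

It remains to control the deviation from $c_kv$. Let $e_k=x_k-x^*-c_kv$, $\delta_k=(\mathbb E\|e_k\|_Q^2)^{1/2}$ and $U=\max_{k\le K}\delta_k$. We have

$$e_k=\sum_{j=0}^{k-1}\big(\xi_j-\eta(d_{j-T}-\rho c_{j-T}v)\big),$$

and $|c_k|\le(1+a)^k\le e^t$ for $k\le K$. Lemma 3 and the orthogonality of the $\xi_j$ give

$$\delta_k\le2a\sum_{j<k}\delta_j+\sqrt{t\beta}\,(e^t+U),\qquad k\le K.$$

By the discrete Gronwall inequality, $U\le e^{2t}\sqrt{t\beta}\,(e^t+U)$. So $U\to0$ as $\beta\to0$, and therefore

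$$\frac{\mathbb Ef(x_K)}{f(x_0)}\to c(t)^2.$$

Since $t$ is arbitrary and $c$ is unbounded, the claim follows. □
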